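\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hSig}{\widehat{\Sigma}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
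\numberwithin{equation}{section}

\title{Adaptive Sustainable Investment: A Sharp Criterion for Tuning the Regularization Matrix of Large Gaussian Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the regularization matrix of a large mean-variance portfolio with an environmental, social and governance (ESG) constraint can be chosen from the data. Returns are i.i.d.\ Gaussian, the number of assets is proportional to the sample size $T$, and the candidate matrices have eigenvalues bounded away from zero and infinity. Markets have bounded maximal Sharpe ratio, bounded average variance, and covariance eigenvalues bounded away from zero. To an arbitrary candidate set we attach a tuning dimension $d$, defined through the Gaussian width of the image of a single vector under all candidates. We prove that the out-of-sample Sharpe ratio estimator of Wu, Lu and Yang has error $O(\sqrt{d/T})$ uniformly over the set. For every such set, no estimator has a smaller worst-case order. For convex sets and a sufficiently wide class of markets, maximizing the estimator recovers the oracle Sharpe ratio if and only if $d=o(T)$. Otherwise no ESG-compliant rule keeps up with the best fixed candidate in every market. The criterion is not a parameter count: some sets with almost $T^2$ parameters can be tuned, while the diagonal matrices cannot. For penalties that are monotone in several ESG ratings, $d$ is of the order of the largest number of assets no two of which are ranked alike by all ratings.
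\end{abstract}

\section{Introduction}

In the mean-variance (MV) theory of \citet{markowitz}, an investor who faces $p$ assets with expected excess return $\mu$ and covariance matrix $\Sigma$ solves
\begin{equation}
\max_{w}\; w\T\mu-\frac{\gamma}{2}w\T\Sigma w ,
\end{equation}
where $\gamma>0$ is her risk aversion. A sustainable investor also requires the average ESG score of the portfolio to meet a target \citep{pedersen}. When $p$ is comparable to the sample size $T$, the sample version of this problem performs poorly. A standard remedy is to add a positive definite regularization matrix $Q$ to the sample covariance matrix \citep{demiguel}.

The out-of-sample (OOS) Sharpe ratio (SR) then depends strongly on $Q$. Building on \citet{meng}, \citet{wu} construct an estimator of the OOS SR of the ESG-constrained portfolio and prove that it is consistent for each given $Q$. Their adaptive portfolio uses the candidate with the highest estimated SR. They also suggest that one could optimize over all positive definite matrices if the computation were affordable.

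Consistency at each $Q$ does not justify such a search, because the same returns are used to build the portfolios and to rank them. In this paper we ask which candidate sets can be searched safely. We answer the question for i.i.d.\ Gaussian returns, $p\asymp T$, and arbitrary sets $\cQ$ of matrices with eigenvalues bounded away from zero and infinity. The answer depends on one number,
\begin{equation}\label{eq:d}
d(\cQ)=1+\Big(\sup_{\|v\|\le1}\E\sup_{Q\in\cQ}g\T\Pi Q\Pi v\Big)^2,\qquad g\sim N(0,I_p),
\end{equation}
where $\Pi$ projects onto the portfolios that satisfy the ESG constraint. We call $d(\cQ)$ the \emph{tuning dimension}. It involves neither $\mu$ nor $\Sigma$, so it is determined before any return is observed.

Under the assumptions of Section~\ref{sec:asym}, our contributions are as follows.
\begin{itemize}
\item[(1)] The SR estimator has error $O(\sqrt{d(\cQ)/T})$ uniformly over $\cQ$, and the adaptive portfolio comes within the same distance of the best candidate in hindsight. There is no logarithmic factor. Diverging factor eigenvalues and $p/T\to1$ are allowed.
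\item[(2)] For every candidate set, this uniform estimation rate is minimax optimal among all estimators. It remains so when $\Sigma$ is known and well conditioned.
\item[(3)] For convex sets and a sufficiently wide class of markets, the adaptive portfolio attains the oracle SR if and only if $d(\cQ)=o(T)$. When this condition fails, every ESG-compliant rule falls short of the best fixed candidate in some market.
\item[(4)] We find the order of $d(\cQ)$ for factor penalties, asset-specific penalties and penalties that are monotone in ESG ratings. Separately, we show for $p<T$ that optimizing the estimator over all positive definite matrices leads back to the unregularized sample portfolio.
\end{itemize}

The closest work concerns the evaluation and tuning of regularized portfolios. \citet{meng} introduce the SR estimator without an ESG constraint. They also discuss maximizing it over finite-dimensional families, and the danger of overfitting in an unrestricted search. \citet{deng} study a multiperiod regularized problem. \citet{kelly} combine ridge portfolios by cross-validation, and \citet{paulsen} correct the in-sample SR by counting fitted parameters. In regression, cross-validation is known to be uniformly consistent over a scalar ridge penalty \citep{patil}, over a fixed number of group penalties \citep{ignatiadis}, and over polynomial filters of slowly growing degree \citep{lu}. \citet{feng} bound the cost of validation by the number of hyperparameters, and \citet{kneip} shows that totally ordered smoothers are cheap to tune. These are sufficient conditions for particular families. We know of no earlier necessary and sufficient condition for a general set of regularization matrices.

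The paper also draws on random matrix theory and Gaussian processes. Resolvent laws such as those of \citet{knowles} hold for one deterministic matrix at a time. Extending them through a spectral-norm net pays for every free parameter, which Section~\ref{sec:choices} shows can be far too much. We use instead the chain rule of \citet{maurer} and the Maurey--Pisier inequality \citep{pisier}. The step that connects them is that the width in \eqref{eq:d} is preserved, up to constants, by matrix inversion. Our lower bound for portfolio rules uses a conjugate prior of the kind in \citet{frost}, modified so that a given regularized portfolio is almost Bayes even though the prior mean points in a prescribed direction.

Section~\ref{sec:problem} describes the adaptive portfolio. Section~\ref{sec:asym} states the main results, Section~\ref{sec:choices} applies them to specific candidate sets, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

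Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\tr}$ is the trace norm. We write $a\wedge b=\min(a,b)$, and $a\asymp b$ if $a/b$ lies between two positive constants. Unless stated otherwise, the positive constants $c$, $C$ and $T_0$ depend only on the numbers $K$ and $M$ of Section~\ref{sec:asym} and may change from line to line.

\section{Adaptive ESG-Constrained Problem}\label{sec:problem}

Let $r_1,\dots,r_T\in\R^p$ be the excess returns. Put $n=T-1$ and
\[
\hmu=\frac1T\sum_{t=1}^T r_t,\qquad \hSig=\frac1n\sum_{t=1}^T(r_t-\hmu)(r_t-\hmu)\T .
\]
Let $\hs\in\R^p$ be the vector of estimated ESG scores minus the target level. A portfolio $w\neq0$ is \emph{ESG-compliant} if $w\T\hs=0$, and we write $\Pi=I-\hs\hs\T/\|\hs\|^2$. The OOS SR of $w$ is $\SR(w)=w\T\mu/\sqrt{w\T\Sigma w}$.

Risk aversion does not affect the SR, so we set $\gamma=1$. We also absorb the regularization intensity into $Q$. The regularized portfolio and its OOS SR are
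\begin{equation}\label{eq:w}
w_Q=\underset{w\T\hs=0}{\arg\max}\;\Big\{w\T\hmu-\frac12w\T(\hSig+Q)w\Big\},\qquad \theta(Q)=\SR(w_Q).
\end{equation}
Let $\delta_Q=T\inv\tr[\hSig(\hSig+Q)\inv]$, which is less than one. The estimator of \citet{wu}, computed with the centered matrix $\hSig$, is
\begin{equation}\label{eq:est}
\hth(Q)=\frac{\widehat D_1(Q)}{\widehat D_2(Q)^{1/2}},\qquad
\widehat D_1(Q)=w_Q\T\hmu-\frac{\delta_Q}{1-\delta_Q},\qquad
\widehat D_2(Q)=\frac{w_Q\T\hSig w_Q}{(1-\delta_Q)^2}.
\end{equation}
We set $\hth(Q)=0$ if $\widehat D_2(Q)=0$.

Given a candidate set $\cQ$, the \emph{adaptive portfolio} is $w_{\widehat Q}$. Here $\widehat Q\in\cQ$ is any measurable choice such that $\hth(\widehat Q)\ge\sup_{\cQ}\hth-T^{-1/2}$ whenever the supremum is finite. The following finite-sample identity shows why $\cQ$ has to be restricted.

\begin{proposition}\label{prop:full}
Suppose that $p<T$, that $\hSig$ is invertible and that $\Pi\hmu\ne0$. Let $w_\circ$ be the unregularized portfolio, given by \eqref{eq:w} with $Q=0$, and let $\iota_\circ=w_\circ\T\hmu/(w_\circ\T\hSig w_\circ)^{1/2}$ be its in-sample SR. Then
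\[
\sup_{Q\succ0}\hth(Q)=\iota_\circ-\frac1{T\iota_\circ}.
\]
Along every maximizing sequence, $w_Q/\|w_Q\|\to w_\circ/\|w_\circ\|$.
\end{proposition}

An unrestricted search therefore removes all of the regularization and almost all of the bias correction. The next section locates the boundary between this failure and consistency at a single matrix.

\section{Asymptotic Analysis}\label{sec:asym}

Fix constants $K\ge2$ and $M\ge1$.

\begin{assumption}\label{a:ratio}
The dimensions satisfy $K\inv\le p/T\le K$.
\end{assumption}

\begin{assumption}\label{a:gauss}
The returns $r_1,\dots,r_T$ are i.i.d.\ $N(\mu,\Sigma)$.
\end{assumption}

\begin{assumption}\label{a:market}
The market $(\mu,\Sigma)$ belongs to
\[
\cP(M)=\{(\mu,\Sigma):\ \Sigma\succeq M\inv I,\ \ \tr\Sigma\le Mp,\ \ \mu\T\Sigma\inv\mu\le M\}.
\]
\end{assumption}

We do not require $\|\Sigma\|$ to stay bounded. Factor models with a growing number of diverging eigenvalues are covered, on either side of $p=T$.

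\begin{assumption}\label{a:Q}
The candidate set $\cQ$ is a nonempty compact set of symmetric matrices with $K\inv I\preceq Q\preceq KI$.
\end{assumption}

\begin{assumption}\label{a:esg}
The ESG data are independent of the returns, and $\hs\ne0$. The set $\cQ$ may depend on the ESG data but not on the returns.
\end{assumption}

We condition on the ESG data throughout. Thus $\hs$ and $\cQ$ are fixed, and the scores may have any distribution.

For a bounded set $X$ of vectors and a bounded set $\cA$ of matrices, define
\[
\ell(X)=\E\sup_{x\in X}g\T x,\qquad \omega(\cA)=\sup_{\|v\|\le1}\ell(\{Av:A\in\cA\}),
\]
where $g$ is standard Gaussian. Then $d(\cQ)=1+\omega(\Pi\cQ\Pi)^2\le1+K^2p$. The order of the suprema matters: $v$ is chosen before $g$ is drawn. Portfolios depend on $Q$ through an inverse, and the following lemma explains why the width of $\cQ$ itself is the relevant quantity.

\begin{lemma}\label{lem:inverse}
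Let $\cA$ be a set of symmetric matrices with $\alpha I\preceq A\preceq\beta I$, where $\alpha>0$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that
\[
C\inv\omega(\cA)\le\omega(\{A\inv:A\in\cA\})\le C\,\omega(\cA).
\]
\end{lemma}

Our first theorem controls the SR estimator over the whole candidate set.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:ratio}--\ref{a:esg}, for $T\ge T_0$,
\begin{align}
\E\Big[1\wedge\sup_{Q\in\cQ}|\hth(Q)-\theta(Q)|\Big]&\le C\sqrt{\frac{d(\cQ)}{T}},\label{eq:uniform}\\
\E\Big[\sup_{Q\in\cQ}\theta(Q)-\theta(\widehat Q)\Big]&\le C\sqrt{\frac{d(\cQ)}{T}}.\label{eq:oracle}
\end{align}
\end{theorem}

The oracle in \eqref{eq:oracle} knows $(\mu,\Sigma)$ and chooses its matrix after seeing the sample. The next theorem shows that \eqref{eq:uniform} is sharp for each candidate set separately.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{a:ratio}, \ref{a:gauss}, \ref{a:Q} and \ref{a:esg} hold. Fix any $\Sigma$ with $M\inv I\preceq\Sigma\preceq MI$. For $T\ge T_0$, every family of estimators $\widetilde\theta(Q)$, which may use $\Sigma$, satisfies
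\[
\sup_{\mu\T\Sigma\inv\mu\le1}\E\Big[1\wedge\sup_{Q\in\cQ}|\widetilde\theta(Q)-\theta(Q)|\Big]\ge c\sqrt{\frac{d(\cQ)}{T}}.
\]
\end{theorem}

In particular, no form of cross-validation or resampling improves the worst-case order of \eqref{eq:est} on any candidate set.

An investor might still hope to find a good portfolio without evaluating every candidate. To address this, call any measurable, possibly randomized, map from the returns to an ESG-compliant portfolio a \emph{rule}. A rule $w$ need not have the form \eqref{eq:w}. We compare it with a weaker oracle, which must fix its matrix before the sample is drawn:
\[
\mathcal R(w)=\sup_{(\mu,\Sigma)\in\cP(M)}\Big\{\sup_{Q\in\cQ}\E\,\theta(Q)-\E\SR(w)\Big\}.
\]

\begin{theorem}\label{thm:regret}
Let Assumptions \ref{a:ratio}, \ref{a:gauss}, \ref{a:Q} and \ref{a:esg} hold. There are constants $M_0,T_0,c,C$, depending only on $K$, such that the following holds for $M\ge M_0$, $T\ge T_0$ and every rule $w$. For $Q_0\in\cQ$ and $0<r\le1/(2K)$, let $\cQ_r=\{Q\in\cQ:\|Q-Q_0\|\le r\}$. Then
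\begin{equation}\label{eq:local}
\mathcal R(w)\ge c\,\frac{\omega(\Pi\cQ_r\Pi)}{\sqrt T}-C\Big(r^2+\frac1T\Big).
\end{equation}
If $\cQ$ is convex, then
\begin{equation}\label{eq:convex}
\mathcal R(w)\ge\frac{c\,d(\cQ)-C}{T}.
\end{equation}
\end{theorem}

Convexity means that mixtures of candidates are again candidates. Passing to the convex hull does not change $d(\cQ)$. Together, the three theorems give the criterion announced in the title.

\begin{corollary}\label{cor:main}
Consider a sequence of problems with $T\to\infty$ that satisfies Assumptions \ref{a:ratio}--\ref{a:esg}, with $K$ and $M\ge M_0$ fixed. The following are equivalent.
\begin{itemize}
\item[(i)] $d(\cQ)=o(T)$.
\item[(ii)] $\sup_{\cQ}|\hth-\theta|\to0$ in probability, uniformly over $\cP(M)$.
\item[(iii)] Some estimator has the property in (ii).
\end{itemize}
If the sets $\cQ$ are convex, these are also equivalent to each of the following.
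\begin{itemize}
\item[(iv)] $\E[\sup_{\cQ}\theta-\theta(\widehat Q)]\to0$, uniformly over $\cP(M)$.
\item[(v)] Some sequence of rules satisfies $\limsup\mathcal R(w)\le0$.
\end{itemize}
\end{corollary}

Thus, on convex sets, the adaptive portfolio reaches the oracle whenever any rule can.

\begin{remark}\label{rem:gcv}
The upper bound also applies to generalized cross-validation (GCV). Let $(y_t,x_t)\in\R^{1+p}$, $t\le n$, be i.i.d.\ centered Gaussian vectors whose covariance matrix satisfies the first two conditions of Assumption~\ref{a:market}, and let Assumptions \ref{a:ratio} and \ref{a:Q} hold. Let $\mathrm{Err}(Q)$ be the OOS mean squared prediction error of the minimizer of $n\inv\sum_t(y_t-x_t\T b)^2+b\T Qb$. Appendix~\ref{app:upper} shows that
\[
\E\Big[1\wedge\sup_{Q\in\cQ}\big|\mathrm{GCV}(Q)/\mathrm{Err}(Q)-1\big|\Big]\le C\,\frac{1+\omega(\cQ)}{\sqrt n}.
\]
\end{remark}

\section{The Choices of Candidate Set}\label{sec:choices}

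We now evaluate the tuning dimension for several sets that arise in sustainable investment.

\begin{proposition}\label{prop:examples}
Under Assumption~\ref{a:Q}, the following hold for every $\hs\neq0$.
\begin{itemize}
\item[(a)] If $\cQ$ lies in the convex hull of $J$ matrices of norm at most $K$, then $d(\cQ)\le C\log(2J)$. If $\cQ$ lies in a linear space of dimension $k$, then $d(\cQ)\le Ck$.
\item[(b)] Let $B\in\R^{p\times k}$ have orthonormal columns. The set $\{I+B\Lambda B\T:0\preceq\Lambda\preceq I_k\}$ has $d\asymp k$.
\item[(c)] The set $\{I+uu\T:\|u\|\le1\}$ has $d\asymp p$.
\item[(d)] Let $\prec$ be a partial order on the assets whose largest antichain has size $a$. Let $\cQ$ consist of the diagonal matrices with entries in $[1,2]$ such that $Q_{ii}\ge Q_{jj}$ whenever $i\prec j$. Then $d(\cQ)\asymp a$.
\item[(e)] For a symmetric matrix $\Omega$, the set of all $f(\Omega)$ with $f:\R\to[1,2]$ nondecreasing has $d\asymp1$.
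\end{itemize}
\end{proposition}

Table~\ref{tab} summarizes the consequences. Its last column refers to condition (i) of Corollary~\ref{cor:main}.

\begin{table}[ht]
\centering\small
\caption{Candidate sets and their tuning dimensions, for $p\asymp T$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Penalty & Free parameters & Order of $d$ & $d=o(T)$?\\
\midrule
Monotone in one ESG score without ties & $p$ & $1$ & yes\\
Monotone function of the ESG covariance matrix & up to $p$ & $1$ & yes\\
Monotone in several ESG ratings & $p$ & $a$ & iff $a=o(T)$\\
Arbitrary on $k$ given exposures & $k(k+1)/2$ & $k$ & iff $k=o(T)$\\
One freely chosen factor & $p$ & $p$ & no\\
Arbitrary diagonal & $p$ & $p$ & no\\
\bottomrule
\end{tabular}
\end{table}

Counting parameters does not identify the sets that can be tuned. A general quadratic penalty on $k\asymp T/\log T$ sector or ESG exposures has about $T^2/\log^2T$ parameters, and it can be tuned. One penalty per asset involves only $p$ parameters, and it cannot. If those same $p$ penalties must decrease with an ESG score, they can be tuned at the rate $T^{-1/2}$.

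Part (d) assigns a statistical cost to the disagreement among ESG raters documented by \citet{berg}. Write $i\prec j$ when every rating places $j$ strictly above $i$. Then $a$ is the largest number of assets among which the ratings never agree on a strict comparison. For a fixed number $h$ of independent, uniformly random rankings, $a\asymp p^{1-1/h}$ with probability tending to one \citep{brightwell}. The optimal uniform error is then of order $T^{-1/(2h)}$. Antichains play a similar role in isotonic regression \citep{han}.

\begin{remark}
The rate in \eqref{eq:oracle} cannot be improved as a function of $d$. Take the diagonal matrices with entries in $[1,1+r]$, where $T^{-1/2}\le r\le c$. By part (d) and scaling, $\omega(\Pi\cQ\Pi)\asymp r\sqrt T$ for large $T$. For $M\ge M_0$ and small $c$, inequality \eqref{eq:local} with $Q_0=I$ shows that every rule has regret at least of order $r\asymp\sqrt{d/T}$.
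\end{remark}

\begin{remark}
The best feasible choice in the simulations of \citet{wu} is $\eta\diag(\hSig)$. It depends on the returns and so lies outside their theorem. Suppose that $\max_i\Sigma_{ii}$ is bounded and that $\eta$ ranges over a compact subset of $(0,\infty)$. By chi-squared tail bounds, $\diag(\hSig)$ is within $C\sqrt{\log T/T}$ of $\diag(\Sigma)$ with probability at least $1-T\inv$. The $\eta$-multiples of this deterministic ball have $d=O(\log T)$. Theorem~\ref{thm:upper} therefore gives an estimation error $O_P(\sqrt{\log T/T})$, uniformly in $\eta$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Gaussian returns in the proportional regime and well-conditioned candidates, the tuning dimension determines how far the regularization of an ESG-constrained portfolio can be learned. It gives the minimax rate for evaluating all candidates at once. On convex sets, and over a sufficiently wide class of markets, it separates the cases in which the adaptive portfolio reaches the oracle from those in which no rule does.

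Some questions remain open. For an individual convex set of large tuning dimension, we locate the minimax regret only between the orders $d/T$ and $\sqrt{d/T}$. We do not treat non-Gaussian returns, or candidates such as nonlinear shrinkage whose eigenvectors are built from the returns. Our constants are not optimized, and we report no numerical evidence on their size.

\appendix

\section{Gaussian Widths and Proof of Lemma \ref{lem:inverse}}

Write $\rad(X)=\sup_{x\in X}\|x\|$ and $\|\cA\|=\sup_{A\in\cA}\|A\|$. The width $\ell$ is unchanged by translation, by reflection and by taking convex hulls. For indexed families,
\[
\ell(\{x_i+y_i\})\le\ell(\{x_i\})+\ell(\{y_i\}),\qquad \ell(\{\E x_i\})\le\E\,\ell(\{x_i\}).
\]
If $X$ lies in a subspace of dimension $k$, then $\ell(X)\le\sqrt k\rad(X)$. For a centered Gaussian process $(G_i)$ and any index $i_0$, we have $\E\sup_i|G_i|\le2\E\sup_iG_i+\E|G_{i_0}|$. We use these facts without comment, together with four published results. Results stated for finite index sets extend to ours by continuity.

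\medskip\noindent\textbf{(F1) Sudakov--Fernique and Chevet inequalities} \citep[Chapters 7 and 8]{vershynin}. For a fixed matrix $U$, $\ell(UX)\le\|U\|\ell(X)$. Hence $\omega(U\cA V)\le\|U\|\|V\|\omega(\cA)$ for fixed $U,V$. For a standard Gaussian matrix $Z'$,
\[
\E\sup_{x\in X,\,y\in Y}y\T Z'x\le C\{\rad(X)\ell(Y)+\rad(Y)\ell(X)\}.
\]

\noindent\textbf{(F2) Maurey--Pisier inequality} \citep[Theorem 2.2]{pisier}. For finitely many locally Lipschitz, integrable functions $f_i$ and independent standard Gaussian vectors $\xi,\xi'$,
\[
\E\max_i|f_i(\xi)-\E f_i(\xi)|\le\frac\pi2\,\E\max_i|\langle\nabla f_i(\xi),\xi'\rangle|.
\]

\noindent\textbf{(F3) Chain rule} \citep{maurer}. Let $X$ be a finite subset of a Euclidean space, let $x_0\in X$, and let $\mathcal F$ be a finite class of $L$-Lipschitz maps from $X$ to a Euclidean space. With universal constants $C_1,C_2$,
\[
\ell(\mathcal F(X))\le C_1L\,\ell(X)+C_2\operatorname{diam}(X)\sup_{x\ne x'}\frac{\ell(\{f(x)-f(x'):f\in\mathcal F\})}{\|x-x'\|}+\ell(\mathcal F(x_0)).
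\]

\noindent\textbf{(F4) Extreme singular values} \citep{davidson}. The largest singular value of an $n\times k$ standard Gaussian matrix exceeds $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$. If $k\le n$, the smallest is below $\sqrt n-\sqrt k-t$ with probability at most $e^{-t^2/2}$.

\medskip
For linear maps, (F3) gives a universal $C_0$ such that
\begin{equation}\label{eq:chain}
\ell(\cA X)\le C_0\{\|\cA\|\ell(X)+\rad(X)\,\omega(\cA)\}.
\end{equation}
Taking $X=\mathcal Bv$ for a second set of matrices $\mathcal B$ yields
\begin{equation}\label{eq:product}
\omega(\cA\mathcal B)\le C_0\{\|\cA\|\,\omega(\mathcal B)+\|\mathcal B\|\,\omega(\cA)\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:inverse}]
Put $E_A=I-A/\beta$, so that $\|E_A\|\le\rho:=1-\alpha/\beta<1$. Choose $k$ with $C_0\rho^k\le1/2$. By \eqref{eq:product}, $\omega(\{E_A^j\})\le C\omega(\cA)$ for $0\le j\le k$. Fix a unit vector $v$ and let $X=\{A\inv v:A\in\cA\}$. We have
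\[
A\inv v=\beta\inv\sum_{j=0}^{k-1}E_A^jv+E_A^kA\inv v .
\]
Applying \eqref{eq:chain} to the last term gives
\[
\ell(X)\le C\omega(\cA)+C_0\rho^k\ell(X)+C_0\alpha\inv C\omega(\cA).
\]
Since $\ell(X)$ is finite, the middle term can be absorbed into the left side. This proves the upper bound. Applying it to the set of inverses proves the lower bound.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Reduction}

Let $q=p-1$, and let the columns of $N\in\R^{p\times q}$ be an orthonormal basis of $\hs^{\perp}$. Then $w_Q=N\{N\T(\hSig+Q)N\}\inv N\T\hmu$. With $x=(\hSig+Q)\inv\hs$,
\begin{equation}\label{eq:rankone}
(\hSig+Q)\inv-N\{N\T(\hSig+Q)N\}\inv N\T=\frac{xx\T}{x\T(\hSig+Q)x}.
\end{equation}
The trace of $\hSig$ times the right side lies in $[0,1]$.

Put $\Sigma_N=N\T\Sigma N$ and pass to the returns $\Sigma_N^{-1/2}N\T r_t$. In this appendix and the next, $\mu$ and $\hmu$ denote their population and sample means. Then $\|\mu\|^2\le M$ and $\hmu=\mu+z/\sqrt T$, and the sample covariance matrix is $W=Z\T Z/n$. Here $z\in\R^q$ and $Z\in\R^{n\times q}$ are independent and standard Gaussian.

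The candidates become $A=\Sigma_N^{-1/2}N\T QN\Sigma_N^{-1/2}\succ0$. They form a set $\cA$ with $\omega(\cA)\le M\omega(\Pi\cQ\Pi)$, by (F1). Define
\[
R_A=(W+A)\inv,\qquad \kappa_A=1-\frac{\tr(WR_A)}n,\qquad \tau_A=\frac{\tr R_A}n,\qquad \varepsilon_T=\frac{1+\omega(\cA)}{\sqrt T}.
\]
The portfolio becomes $w_A=R_A\hmu$, with OOS SR $w_A\T\mu/\|w_A\|$. Its in-sample mean and variance are $w_A\T\hmu$ and $w_A\T Ww_A$. By \eqref{eq:rankone},
\begin{equation}\label{eq:df}
|1-\delta_Q-\kappa_A|\le2/T .
\end{equation}

At most $n/2$ eigenvalues of $\Sigma_N$ exceed $2Mp/n$. Let $P$ project onto the remaining eigenvectors. For constants $\alpha,\beta>0$,
\begin{equation}\label{eq:P}
\alpha P\preceq A\preceq\beta I\quad(A\in\cA),\qquad \dim\ker P\le n/2 .
\end{equation}
Lemmas \ref{lem:conc} and \ref{lem:stein} below use only \eqref{eq:P}, $A\succ0$ and $q\asymp n$.

Let $\cG$ be the set of $Z$ such that $\|Z\|\le2\sqrt n+\sqrt q$ and $\|Zx\|\ge\sqrt n\|x\|/5$ for all $x\in\ker P$. By (F4), $\Pr(\cG^c)\le2e^{-cT}$. Define the cutoff
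\[
\chi(Z)=\big(1-10\operatorname{dist}_F(Z,\cG)/\sqrt n\big)_+ .
\]
It equals one on $\cG$ and is $10/\sqrt n$-Lipschitz. On its support, $\|Z\|\le C\sqrt n$ and
\[
\|(I-P)x\|/10\le\|Zx\|/\sqrt n+C\|Px\|\qquad\text{for all }x.
\]
Since $x\T(W+A)x\ge\|Zx\|^2/n+\alpha\|Px\|^2$, the first part of the following holds on the support of $\chi$:
\begin{equation}\label{eq:good}
cI\preceq W+A\preceq CI,\qquad c\le\kappa_A\le1\qquad(A\in\cA).
\end{equation}
For the second part, write $\kappa_A=n\inv\tr(I_n+ZA\inv Z\T/n)\inv$. By \eqref{eq:P}, at most $n/2$ eigenvalues of $A\inv$ exceed $1/\alpha$. Hence at least $n/2$ eigenvalues of $ZA\inv Z\T/n$ are at most $C$.

Translation does not change widths, so $\omega(W+\cA)=\omega(\cA)$ for every fixed $Z$. Lemma~\ref{lem:inverse} now gives, on the support of $\chi$,
\begin{equation}\label{eq:reswidth}
\omega(\{R_A:A\in\cA\})\le C\omega(\cA).
\end{equation}

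\subsection{Uniform resolvent estimates}

\begin{lemma}\label{lem:conc}
Let $F_A$ be one of $R_A$, $R_A^2$, $WR_A$ and $R_AWR_A$. For every deterministic matrix $J$,
\[
\E\sup_{A\in\cA}\big|\chi\tr(F_AJ)-\E[\chi\tr(F_AJ)]\big|\le C\|J\|_{\tr}\,\varepsilon_T .
\]
\end{lemma}

\begin{proof}
By the singular value decomposition, we may take $J=vu\T$ with unit vectors $u,v$. Apply (F2) to the Lipschitz functions $f_A(Z)=\chi\,u\T F_Av$. Fix $Z$ in the support of $\chi$, and differentiate in the direction of an independent copy $Z'$.

The derivative of the cutoff contributes at most $C|\langle\nabla\chi,Z'\rangle|$, which has mean at most $C/\sqrt n$. The derivative of $W$ is $W'=({Z'}\T Z+Z\T Z')/n$, and that of $R_A$ is $-R_AW'R_A$. The remaining contribution is therefore a sum of at most six terms
\[
\pm\,\chi\,n\inv(Zy_A)\T Z'x_A ,
\]
where each of $x_A,y_A$ is a product of at most three factors $W$ or $R_A$ applied to $u$ or $v$.

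By \eqref{eq:good}, \eqref{eq:reswidth} and \eqref{eq:product}, the sets $\{x_A\}$ and $\{y_A\}$ have radius at most $C$ and width at most $C\omega(\cA)$. The same holds for $\{Zy_A/\sqrt n\}$. By (F1), the expectation over $Z'$ of the supremum of the absolute value of each term is at most $C(1+\omega(\cA))/\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:stein}
(a) Fix a unit vector $v$ and put $x_A=R_Av$. Define
\[
\Gamma_{1,A}=1-\kappa_A(1+\tau_A),\qquad \Gamma_{2,A}=(1+\tau_A)\,x_A\T Wx_A-\kappa_A\|x_A\|^2 .
\]
Then $\E[\one_{\cG}\sup_A(|\Gamma_{1,A}|+|\Gamma_{2,A}|)]\le C\varepsilon_T$.

(b) If \eqref{eq:P} holds with $P=I$, there are numbers $\bar\kappa_A\in(0,1]$ such that
\[
\|\E R_A-(A+\bar\kappa_AI)\inv\|\le C/\sqrt T\qquad(A\in\cA).
\]
\end{lemma}

\begin{proof}
Fix $A$ and drop it from the notation. Let $Z_t\T$ be row $t$ of $Z$, and let $\partial_{ti}=\partial/\partial Z_{ti}$. For a smooth matrix function $F$ of $Z$, Gaussian integration by parts gives
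\[
\E[\chi\tr(WF)]=\E[\chi\tr F]+\frac1n\E\Big[\chi\sum_{t,i}e_i\T(\partial_{ti}F)Z_t\Big]+\frac1n\E\langle\nabla\chi,ZF\T\rangle .
\]
The last term is at most $C/n$ times the supremum of $\|F\|_F$ on the support of $\chi$. Since $\partial_{ti}W=(e_iZ_t\T+Z_te_i\T)/n$, any matrices $U,V$ satisfy
\[
\frac1n\sum_{t,i}e_i\T U(\partial_{ti}W)VZ_t=\frac1n\big\{\tr U\,\tr(WV)+\tr(WU\T V)\big\}.
\]

For $F=RJ$, use $(U,V)=(-R,RJ)$. This gives
\begin{equation}\label{eq:stein}
\E\big[\chi\{(1+\tau)\tr(WRJ)-\tr(RJ)\}\big]=O(\|J\|_{\tr}/n).
\end{equation}
With $J=I/n$, it reads $\E[\chi\Gamma_1]=O(1/n)$. For $F=xx\T$, the derivative has two terms, with $(U,V)=(-R,xx\T)$ and $(U,V)=(-xx\T,R)$. Hence
\[
\E[\chi\,x\T Wx]=\E\big[\chi\{\|x\|^2-\tau\,x\T Wx-(1-\kappa)\|x\|^2\}\big]+O(1/n),
\]
that is, $\E[\chi\Gamma_2]=O(1/n)$. These bounds are uniform in $A$.

Both $\Gamma_1$ and $\Gamma_2$ are fixed polynomials in $\xi=(\tau,1-\kappa,\|x\|^2,x\T Wx)$, which is bounded on the support of $\chi$. Lemma~\ref{lem:conc} applies to each coordinate of $\xi$, so
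\[
\E\Big[\one_{\cG}\sup_A\big|\Gamma_j(\xi_A)-\Gamma_j(\E[\chi\xi_A])\big|\Big]\le C\varepsilon_T .
\]
Together with $\E[\chi\Gamma_j]=O(1/n)$ and $\Pr(\cG^c)\le2e^{-cT}$, this also gives $|\Gamma_j(\E[\chi\xi_A])|\le C\varepsilon_T$ for every $A$. Part (a) follows.

For (b), put $\bar\tau=\E[\chi\tau]$ and $\bar\kappa=1/(1+\bar\tau)$. Take $J=vu\T$ in \eqref{eq:stein}, with arbitrary unit vectors $u,v$. Lemma~\ref{lem:conc}, applied to the one-point set $\{A\}$, lets us replace $\tau$ by $\bar\tau$ at a cost of $C/\sqrt T$. Since $WR=I-AR$, we obtain
\[
\big\|\E[\chi\{I-(A+\bar\kappa I)R\}]\big\|\le C/\sqrt T .
\]
When $P=I$, we have $\|R\|\le1/\alpha$ for all $Z$, so removing $\chi$ has an exponentially small effect. Multiplying by $(A+\bar\kappa I)\inv$ proves (b).
\end{proof}

\subsection{Completion of the proof}

Define
\[
\Gamma_{3,A}=w_A\T(\hmu-\mu)-\frac{\tr R_A}{T}=\frac{z\T R_A\mu}{\sqrt T}+\frac{z\T R_Az-\tr R_A}{T}.
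\]
Fix $Z\in\cG$. By \eqref{eq:reswidth}, $\E_z\sup_A|z\T R_A\mu|\le C(1+\omega(\cA))$. By (F2) and \eqref{eq:reswidth},
\[
\E_z\sup_A|z\T R_Az-\tr R_A|\le\pi\,\E_{z,z'}\sup_A|{z'}\T R_Az|\le C\sqrt q\,(1+\omega(\cA)).
\]
Thus $\E[\one_{\cG}\sup_A|\Gamma_{3,A}|]\le C\varepsilon_T$.

Since $\hmu$ is independent of $Z$, we may apply Lemma~\ref{lem:stein}(a) with $v=\hmu/\|\hmu\|$. The variable $\Xi=T\inv+\sum_{j=1}^3\sup_A|\Gamma_{j,A}|$ then satisfies $\E[\one_{\cG}\Xi]\le C\varepsilon_T$. Moreover,
\begin{equation}\label{eq:algebra}
\frac{1-\kappa_A}{\kappa_A}-\tau_A=\frac{\Gamma_{1,A}}{\kappa_A},\qquad
\frac{x_A\T Wx_A}{\kappa_A^2}-\|x_A\|^2=\frac{\kappa_A\Gamma_{2,A}+\Gamma_{1,A}\,x_A\T Wx_A}{\kappa_A^2}.
\end{equation}

Outside an event of probability $Ce^{-cT}$, we have $Z\in\cG$ and $c\le\|\hmu\|\le C$. The lower bound comes from the component of $z$ orthogonal to $\mu$. In that case, \eqref{eq:df}, \eqref{eq:good} and \eqref{eq:algebra} give, for all candidates,
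\[
|\widehat D_1-w_A\T\mu|+\big|\widehat D_2-\|w_A\|^2\big|\le C\Xi,\qquad c\le\|w_A\|\le C .
\]
If $\Xi$ is below a small constant, this implies $\sup_{\cQ}|\hth-\theta|\le C\Xi$. Otherwise $1\le C\Xi$. Taking expectations proves \eqref{eq:uniform}.

The regret $\sup_{\cQ}\theta-\theta(\widehat Q)$ is at most $2\sup_{\cQ}|\hth-\theta|+T^{-1/2}$, and also at most $2\sqrt M$. This proves \eqref{eq:oracle}. \qed

\begin{proof}[Proof of Remark \ref{rem:gcv}]
Let $S$ be the sample second-moment matrix of $(y_t,x_t)$, and let $\widehat b$ be the ridge estimator. The vector $(1,-\widehat b)$ minimizes the quadratic form of $S+\diag(1,Q)$ among vectors with first coordinate one. It is therefore proportional to $\{S+\diag(1,Q)\}\inv e_1$. After whitening, it is proportional to $x_A=R_Av$ for a fixed unit vector $v$. Condition \eqref{eq:P} holds as before, and $\omega(\cA)\le M\omega(\cQ)$.

GCV is the in-sample error divided by $(1-\mathrm{df}/n)^2$, where $\mathrm{df}$ is the trace of the hat matrix. By \eqref{eq:rankone} with $e_1$ in place of $\hs$, we have $|1-\mathrm{df}/n-\kappa_A|\le1/n$. Hence
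\[
\frac{\mathrm{GCV}(Q)}{\mathrm{Err}(Q)}=\frac{x_A\T Wx_A}{(\kappa_A+O(1/n))^2\|x_A\|^2}.
\]
Now use \eqref{eq:good}, \eqref{eq:algebra} and Lemma~\ref{lem:stein}(a).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use the reduction of Appendix~\ref{app:upper}. Because $\Sigma$ is well conditioned, \eqref{eq:P} holds with $P=I$, and $\omega(\cA)\asymp\omega(\Pi\cQ\Pi)$. A reduced mean $\mu$ is realized by the original mean $\Sigma N\Sigma_N^{-1/2}\mu$, whose squared maximal SR is $\|\mu\|^2$. For such means, the discarded coordinate $\hs\T\Sigma\inv r_t$ is centered and independent of $N\T r_t$. It carries no information on $\mu$.

Fix a unit vector $v$ and take the prior $\mu\sim N(bv,b^2I/T)$. For a small constant $b>0$, we have $\|\mu\|\le1$ outside an event of probability $Ce^{-cT}$. The loss is at most one, so it suffices to bound the Bayes risk from below.

Given the data, $\mu=\bar\mu+b'g/\sqrt T$, where $\bar\mu$ is the posterior mean, $b'=b/\sqrt{1+b^2}$ and $g$ is standard Gaussian. Put $u_A=w_A/\|w_A\|$. The OOS SR equals $u_A\T\bar\mu+G_A$ with $G_A=b'u_A\T g/\sqrt T$. For any function $f$ on $\cA$,
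\[
1\wedge\|f-G\|_\infty+1\wedge\|f+G\|_\infty\ge1\wedge2\|G\|_\infty .
\]
The process $G$ is symmetric. Also $2\|G\|_\infty\le2b\|g\|/\sqrt T$, which for small $b$ exceeds one with exponentially small probability. The Bayes risk of every estimator is therefore at least
\[
\frac{b'L}{\sqrt T}-Ce^{-cT},\qquad L:=\E\sup_A|g\T u_A|\ge\sqrt{2/\pi}.
\]

Under the prior, $\hmu\sim N(bv,(1+b^2)I/T)$ is independent of $Z$. By symmetry, $\E[\hmu/\|\hmu\|]=\rho v$ for a scalar $\rho$. We have $\rho\ge c$, because $v\T\hmu\ge b/2$ and $\|\hmu\|\le C$ outside an exponentially unlikely event. Now use $\|w_A\|\le\|\hmu\|/\alpha$, Jensen's inequality and Lemma~\ref{lem:stein}(b):
\begin{align*}
L&\ge\alpha\,\E\sup_A\frac{|g\T R_A\hmu|}{\|\hmu\|}\ge\alpha\rho\,\ell(\{(\E R_A)v\})\\
&\ge c\,\ell(\{(A+\bar\kappa_AI)\inv v\})-C .
\end{align*}
Choose $v$ to maximize the last width. By Lemma~\ref{lem:inverse}, that width is then at least
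\[
c\,\omega(\{A+\bar\kappa_AI\})\ge c\,(\omega(\cA)-1).
\]
So $L\ge\max\{\sqrt{2/\pi},\,c\,\omega(\cA)-C\}$, which is at least a constant multiple of $\sqrt{d(\cQ)}$. \qed

\section{Proofs of Theorem \ref{thm:regret} and Corollary \ref{cor:main}}

We construct a prior under which no rule improves on $w_{Q_0}$ by more than $O(1/T)$. We then show that an oracle who knows $(\mu,\Sigma)$ gains at first order by moving away from $Q_0$.

Put $Q_N=N\T Q_0N$ and pass to the returns $Q_N^{-1/2}N\T r_t\in\R^q$. In this appendix, $\mu,\Sigma,\hmu,\hSig$ refer to these returns. A reduced market is realized by the original mean $NQ_N^{1/2}\mu$ and covariance matrix $NQ_N^{1/2}\Sigma Q_N^{1/2}N\T+I-\Pi$. The discarded coordinate is then independent standard Gaussian noise.

In these coordinates, $Q_0$ becomes $I$ and $\cQ_r$ becomes $\{I+rH:H\in\cH\}$, where
\begin{equation}\label{eq:H}
\|\cH\|\le K,\qquad r\,\omega(\cH)\ge\omega(\Pi\cQ_r\Pi)/K .
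\end{equation}
By approximation, we may assume that $\cH$ is finite. Choose a unit vector $m$ with $\ell(\cH m)=\omega(\cH)$.

\paragraph{Step 1: the prior.}
Let $\epsilon>0$ be a small constant with $1/\epsilon$ an integer. It is fixed in Step 4 and depends only on $K$. Until then, $C$ and $O(\cdot)$ do not depend on $\epsilon$, while $C_\epsilon$ may.

Put $\nu=n/\epsilon$ and $\Psi=I+t\,mm\T$, where $t\in[0,2]$ is chosen below. Let $Y\in\R^{\nu\times q}$, $Z\in\R^{n\times q}$ and $g,z\in\R^q$ be independent and standard Gaussian. Set $V=(Y\T Y/\nu)\inv$ and $B=\sqrt\epsilon\,\Psi^{1/2}V^{1/2}$. The parameters and the sufficient statistics are generated as
\[
\Sigma=BB\T,\qquad \mu=m+\frac{Bg}{\sqrt T},\qquad \hmu=\mu+\frac{Bz}{\sqrt T},\qquad \hSig=\frac{BZ\T ZB\T}{n}.
\]
Thus $\Sigma$ is inverse Wishart with $\nu$ degrees of freedom and scale $n\Psi$, and $\mu\mid\Sigma\sim N(m,\Sigma/T)$. Note that $g$ is a function of $(\mu,\Sigma)$.

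Define the events
\[
\cE'=\{\|V-I\|\le C\sqrt\epsilon,\ \|Z\|\le C\sqrt T\},\qquad \cE=\cE'\cap\{\|g\|+\|z\|\le C\sqrt T\}.
\]
For suitable $C$, (F4) gives $\Pr(\cE^c)\le Ce^{-cT}$. We have $\SR(w)^2\le\mu\T\Sigma\inv\mu$ for all $w$, and $\E[\mu\T\Sigma\inv\mu+\|\hmu\|^2]\le C_\epsilon$. By the Cauchy--Schwarz inequality, $\cE^c$ contributes an exponentially small amount to the expected Sharpe ratios below.

Write $R=(\hSig+I)\inv$, $w_0=R\hmu$ and $y=\hmu-m$. Define the scalars
\[
\phi=\frac{T}{2n}y\T w_0,\qquad \Delta=t\,m\T w_0-1-2\phi,\qquad \sigma=(w_0\T\Sigma w_0)^{1/2},\qquad \lambda=\frac{w_0\T\mu}{\sigma^2}.
\]
On $\cE'$ we have $\|R-I\|\le C\epsilon$. On $\cE$, each of $\mu,\hmu,w_0$ is within $C\sqrt\epsilon$ of $m$, so $\Delta=t-1+O(\sqrt\epsilon)$. The event $\cE$ does not depend on $t$, and $\E[\Delta\mid\cE]$ is continuous in $t$. For small $\epsilon$, we can therefore fix $t=1+O(\sqrt\epsilon)$ such that $\E[\Delta\mid\cE]=0$.

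With this choice, $\sigma^2=\epsilon(2+O(\sqrt\epsilon))$ and $\epsilon\lambda=1/2+O(\sqrt\epsilon)$ on $\cE$. Let $\bar\sigma$ and $\bar\lambda$ be the means of $\sigma$ and $\lambda$ given $\cE$.

The scalars $\Delta,\sigma,\lambda$ are built from $(Y,Z,g,z)/\sqrt T$ by sums, products, inverses and square roots. On $\cE$ all factors are bounded, and all arguments of inverses and square roots are bounded below. So these scalars are $C_\epsilon/\sqrt T$-Lipschitz on $\cE$. Extending them to Lipschitz functions on the whole space and applying the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:scalars}
\E\big[\one_{\cE}\{\Delta^2+(\sigma-\bar\sigma)^2+(\lambda-\bar\lambda)^2\}\big]\le C_\epsilon/T .
\end{equation}

\paragraph{Step 2: the portfolio $w_0$ is almost Bayes.}
Put $\bar\mu=(m+\hmu)/2$ and $\bar\Psi=\Psi+\hSig+\frac{T}{2n}yy\T$. By conjugacy, the posterior law of $\Sigma$ is inverse Wishart with $\nu+T$ degrees of freedom and scale $n\bar\Psi$. The posterior mean of $\mu$ given $\Sigma$ is $\bar\mu$. For any rule $w$, the ratio $n\,w\T\bar\Psi w/w\T\Sigma w$ has posterior law $\chi^2_{\nu+T-q+1}$. Hence
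\begin{equation}\label{eq:post}
\E[\SR(w)\mid\text{data},w]=c_T\,\frac{w\T\bar\mu}{(w\T\bar\Psi w)^{1/2}}\le c_T\|\bar\Psi^{-1/2}\bar\mu\|,
\end{equation}
where $0<c_T\le C_\epsilon$ is deterministic.

Since $(\hSig+I)w_0=\hmu$,
\[
\bar\Psi w_0=\hmu+t(m\T w_0)m+\phi y=2(1+\phi)\bar\mu+\Delta m .
\]
On $\cE$, we have $I\preceq\bar\Psi\preceq CI$, $1+\phi\ge1/2$ and $1/2\le\|\bar\mu\|\le2$. The cosine of the angle between $\bar\Psi^{1/2}w_0$ and $\bar\Psi^{-1/2}\bar\mu$ is thus at least $1-C\Delta^2$. So on $\cE$, the rule $w_0$ comes within $C_\epsilon\Delta^2$ of the upper bound in \eqref{eq:post}. By \eqref{eq:scalars}, every rule satisfies
\begin{equation}\label{eq:bayes}
\E\SR(w)\le\E\,\theta(I)+C_\epsilon/T .
\end{equation}

\paragraph{Step 3: a first-order expansion.}
For symmetric $H$ with $\|H\|\le K$, define
\[
\Phi_H(g)=-\E\big[\one_{\cE'}(\mu-\bar\lambda\Sigma R\hmu)\T RHR\hmu\ \big|\ g\big].
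\]
On $\cE$, the function $\rho\mapsto\theta(I+\rho H)$ has second derivative bounded by $C_\epsilon$ for $|\rho|\le1/(2K)$. Its derivative at zero is
\[
-\sigma\inv(\mu-\lambda\Sigma w_0)\T RHw_0 .
\]
By \eqref{eq:scalars}, replacing $(\sigma,\lambda)$ with $(\bar\sigma,\bar\lambda)$ changes this derivative on $\cE$ by at most $C_\epsilon/\sqrt T$ in mean, even after taking the supremum over $H$. Replacing $\cE$ with $\cE'$ then has an exponentially small effect. Consequently, for every measurable symmetric choice $H(g)$ of norm at most $K$ and every $|\rho|\le1/(2K)$,
\begin{equation}\label{eq:taylor}
\Big|\E\,\theta(I+\rho H(g))-\E\,\theta(I)-\frac{\rho}{\bar\sigma}\E\,\Phi_{H(g)}(g)\Big|\le C_\epsilon\Big(\rho^2+\frac1T\Big).
\end{equation}
If $H$ is constant, then $(\hSig+I+\rho H)\inv\hmu$ is a rule. Combining \eqref{eq:bayes} with \eqref{eq:taylor} at $\rho=\pm T^{-1/2}$ gives
\begin{equation}\label{eq:meanzero}
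\max_{H\in\cH}|\E\,\Phi_H(g)|\le C_\epsilon/\sqrt T .
\end{equation}

\paragraph{Step 4: the gain of the oracle.}
Let $U=R-\bar\lambda R\Sigma R$. The average over $z$ of $(\mu-\bar\lambda\Sigma R\hmu)\T RHR\hmu$ is $\mu\T UHR\mu$ plus a term that does not involve $g$. The matrices $B,R,U$ and the event $\cE'$ are independent of $g$. Therefore
\begin{equation}\label{eq:Phi}
\Phi_H(g)=\E\,\Phi_H(g)-\frac{g\T b_H}{\sqrt T}-\frac{g\T J_Hg-\tr J_H}{T},
\end{equation}
where
\[
b_H=\E[\one_{\cE'}(B\T UHRm+B\T RHUm)],\qquad J_H=\E[\one_{\cE'}B\T UHRB].
\]

Put $P_m=I-mm\T$. On $\cE'$ we have $\|B\|\le C\sqrt\epsilon$ and $\bar\lambda\Sigma=\frac12(I+mm\T)+O(\sqrt\epsilon)$ in norm. Thus $U=\frac12P_m+O(\sqrt\epsilon)$, and
\[
B\T U=\tfrac12\sqrt\epsilon\,P_m+O(\epsilon),\qquad Um=O(\sqrt\epsilon),\qquad Rm=m+O(\epsilon).
\]
On $\cE'$, the integrand of $b_H$ is therefore $\frac12\sqrt\epsilon\,P_mHm$ plus three terms of the form $FHx$. In each of them, $F$ and $x$ do not depend on $H$, and $\|F\|\|x\|\le C\epsilon$. By (F1), each such family has width at most $C\epsilon\,\omega(\cH)$. Also $\ell(P_m\cH m)\ge\omega(\cH)-K$ and $\Pr(\cE')\ge1/2$. It follows that
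\[
\ell(\{b_H\})\ge\tfrac14\sqrt\epsilon\,(\omega(\cH)-K)-C\epsilon\,\omega(\cH).
\]
For the quadratic term, (F2), Jensen's inequality and (F1) give
\[
\E\max_H|g\T J_Hg-\tr J_H|\le\frac\pi2\,\E\max_H|{g'}\T(J_H+J_H\T)g|\le C\epsilon\sqrt T\,(1+\omega(\cH)).
\]
Insert these two bounds and \eqref{eq:meanzero} into \eqref{eq:Phi}, and fix $\epsilon$ small enough. We obtain
\begin{equation}\label{eq:gain}
\E\max_{H\in\cH}\Phi_H(g)\ge\frac{\sqrt\epsilon\,\omega(\cH)/8-C_\epsilon}{\sqrt T}.
\end{equation}

\paragraph{Step 5: conclusion.}
Let $H(g)$ attain the maximum in \eqref{eq:gain}. The candidate $I+rH(g)$ depends only on $(\mu,\Sigma)$, so it is available to the oracle in the definition of $\mathcal R$. By \eqref{eq:bayes}, \eqref{eq:taylor} and \eqref{eq:gain}, the prior mean of the regret of any rule is at least
\[
c\,\frac{r\,\omega(\cH)}{\sqrt T}-C\Big(r^2+\frac1T\Big).
\]
When $\|V-I\|\le C\sqrt\epsilon$ and $\|g\|\le C\sqrt T$, the original market lies in $\cP(M_0)$ for a constant $M_0$ depending only on $K$. The remaining markets contribute an exponentially small amount. With \eqref{eq:H}, this proves \eqref{eq:local} for $M=M_0$, and hence for all larger $M$.

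If $\cQ$ is convex, then $\cQ_r$ contains $Q_0+(r/K)(\cQ-Q_0)$. Hence $\omega(\Pi\cQ_r\Pi)\ge(r/K)\,\omega(\Pi\cQ\Pi)$. Taking $r$ to be a small constant multiple of $\sqrt{d(\cQ)/T}$ proves \eqref{eq:convex}. \qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
By Theorem~\ref{thm:upper}, (i) implies (ii) and (iv). Clearly (ii) implies (iii), and (iv) implies (v). Theorem~\ref{thm:lower} with $\Sigma=I$ shows that (iii) implies (i). For convex sets, \eqref{eq:convex} shows that (v) implies (i).
\end{proof}

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:full}]
Write $w=w_Q$ and $\iota=w\T\hmu/(w\T\hSig w)^{1/2}$. The first-order condition gives $w\T\hmu=w\T(\hSig+Q)w>0$. The trace of a positive semidefinite matrix is at least any of its Rayleigh quotients, so
\[
T\delta_Q\ge\frac{w\T\hSig w}{w\T(\hSig+Q)w}=\frac{w\T\hSig w}{w\T\hmu}.
\]
Therefore
\[
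\hth(Q)=(1-\delta_Q)\,\iota-\frac{\delta_Q}{(w\T\hSig w)^{1/2}}\le\iota-\frac1{T\iota}.
\]
The right side is strictly increasing in $\iota>0$. Among compliant unit vectors, the in-sample SR is uniquely maximized at $w_\circ/\|w_\circ\|$. Both claims follow once we show that the value $\iota_\circ-1/(T\iota_\circ)$ is approached.

For small $\epsilon>0$, define $Q\succ0$ by $(\hSig+Q)\inv=\epsilon w_\circ w_\circ\T+\epsilon^2I$. We have $w_\circ\T\hs=0$ and $w_\circ\T\hmu=w_\circ\T\hSig w_\circ=\iota_\circ^2$. Hence $w_Q=\epsilon\iota_\circ^2w_\circ+\epsilon^2\Pi\hmu$ and $T\delta_Q=\epsilon\iota_\circ^2+O(\epsilon^2)$. As $\epsilon\to0$, we get $\hth(Q)\to\iota_\circ-1/(T\iota_\circ)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
By (F1), we may omit $\Pi$ in upper bounds. Since $d\ge1$, lower bounds need proof only when $k$, $p$ or $a$ is large.

(a) The maximum of $J$ centered Gaussian variables with variances at most $K^2$ has mean at most $K\sqrt{2\log J}$. In the second case, $\cQ v$ has radius at most $K$ and lies in a subspace of dimension at most $k$.

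(b) The vectors $B\Lambda B\T v$ lie in the unit ball of the range of $B$, so $\omega\le\sqrt k$. Conversely, the intersection of this range with $\hs^\perp$ has dimension at least $k-1$. Fix a unit vector $v$ in it, and let $u$ run over its unit vectors orthogonal to $v$. The matrix $Q=I+\frac12(u+v)(u+v)\T$ is a candidate, and $Qv=\frac32v+\frac12u$. So $\omega(\Pi\cQ\Pi)\ge c\sqrt{k-2}$.

(c) The construction in (b), with $k=p$, uses only matrices from this set.

(d) By Dilworth's theorem, the assets can be partitioned into $a$ chains $I_1,\dots,I_a$. On each chain, the vector $(Q_{ii}-1)$ is a convex combination of indicators of initial segments. Doob's inequality for the partial sums of $g_iv_i$ gives
\[
\ell(\cQ v)\le2\sum_{j=1}^a\|v_{I_j}\|\le2\sqrt a\,\|v\| .
\]
Conversely, let $I_0$ be an antichain of size $a$. Take an extreme point $v$ of the set of vectors that are supported on $I_0$, orthogonal to $\hs$, and have entries in $[-1,1]$. At least $a-1$ of its entries equal $\pm1$, and $\|v\|\le\sqrt a$.

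For any subset of $I_0$, set $Q_{ii}=2$ on that subset and on all assets below one of its elements, and set $Q_{ii}=1$ elsewhere. This matrix is a candidate, and every pattern on $I_0$ arises in this way. Hence
\[
\frac{\ell(\cQ v)}{\|v\|}\ge\frac{\sum_i\E(g_iv_i)_+}{\sqrt a}\ge\frac{a-1}{\sqrt{2\pi a}} .
\]
Since $I-\Pi$ has rank one, applying $\Pi$ lowers this ratio by at most $2$.

(e) In an ordered eigenbasis of $\Omega$, the upper bound in (d) applies with a single chain.
\end{proof}

\end{document}
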